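# What Nonnegative Spline Coefficients Cost in the Partial Linear Cox Model for Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cox models for interval-censored data, the cumulative baseline hazard is often estimated by a nonnegative combination of monotone basis functions, such as I-splines. We determine what this costs when the cumulative hazard has smoothness $\alpha\ge2$ and the hazard may touch zero. No $q$ fixed basis functions with log-concave derivatives approximate all increasing cubics to an $L_2$ order better than $q^{-7/2}$. I-splines of degree at least three with equally spaced knots attain the order $q^{-\min(\alpha,7/2)}$. With separated examination times and a sufficiently accurate network for the nonlinear effect, the best worst-case rate of their maximum likelihood estimator is exactly $n^{-7/16}$ for every $\alpha\ge7/2$. Nonnegativity itself is not the obstacle. From the hidden units of a deep ReLU network we construct $q$ fixed monotone functions whose nonnegative span has the optimal order $q^{-\alpha}$, with no logarithmic loss. Under the same kind of conditions, the resulting estimator attains the minimax rate $n^{-\alpha/(2\alpha+1)}$.

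*Keywords:* interval-censoring; monotone splines; nonnegative rank; partial linear Cox model; saturation

## 1 Introduction

When subjects are examined periodically, a failure time is known only to fall between two visits. The onset of cognitive impairment and HIV seroconversion are familiar examples. Such data have no partial likelihood, so the cumulative baseline hazard $\Lambda_0$ must be estimated together with the covariate effects.

A popular approach writes $\Lambda_0$ as a nonnegative combination of the I-splines of Ramsay (1988). Versions of it were developed for panel counts (Lu, Zhang and Huang, 2007) and for the interval-censored Cox model (Zhang, Hua and Huang, 2010; Wang et al., 2016). Bernstein polynomials are used in the same way (Zhou, Hu and Sun, 2017). Zhou, Zhang and Yu (2023) combine I-splines with a deep ReLU network in a partial linear Cox model. They exponentiate the spline coefficients so that gradient methods apply.

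Nonnegative coefficients are sufficient for monotonicity, but not necessary. The classical theory avoids the difference by assuming a strictly positive hazard. Zhou, Zhang and Yu assume only that $\Lambda_0$ is smooth and increasing, which admits bathtub hazards with arbitrarily deep troughs. De Boor and Daniel (1974) showed that splines with nonnegative B-spline coefficients may approximate a nonnegative function only to second order. The set of all monotone splines has the full order (DeVore, 1977), but requires other constraints, such as the conic ones of Papp and Alizadeh (2014). This leaves two questions that, to our knowledge, have not been studied. What does the sign constraint cost in estimating $\Lambda_0$? Can a different basis of the same size avoid the cost?

We answer both. First, every fixed basis with log-concave derivatives saturates at order $7/2$ in $L_2$. This includes I-splines with arbitrary knots and degrees, Bernstein polynomials, and logistic or Gaussian sigmoids. Equally spaced I-splines of degree at least three attain this order. Second, under the conditions of Section 3, their maximum likelihood estimator saturates at $n^{-7/16}$, whatever the number of knots. Third, a basis built from sawtooth functions has the optimal order for any prescribed smoothness $\alpha\ge2$.

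The construction uses a folding identity that goes back to Ben-Tal and Nemirovski (2001). Hrubeš (2012) used folding to bound the nonnegative rank of distance matrices, and Bogomolov et al. (2015) took products of such factorizations for cyclic polytopes. The same sawteeth appear in the ReLU approximation of $x^2$ by Yarotsky (2017). Applied separately on each knot interval, these ideas lose a power of $\log q$. We remove that loss by decomposing a smooth nonnegative function into nonnegative polynomial pieces at all scales.

Section 2 gives the model. Section 3 defines the estimators and states the results. Section 4 applies them to the rate stated by Zhou, Zhang and Yu, and Section 5 concludes. The proofs are in the Supplementary Material below.

## 2 Model and Likelihood

Given covariates $(X,Z)$, the failure time $T$ has cumulative hazard
$$
\Lambda_0(t)e^{\eta_0},\qquad \eta_0=X^T\beta_0+g_0(Z),\qquad 0\le t\le1 .
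$$
A subject is examined at times $U<V$. The indicators $\Delta_1,\Delta_2,\Delta_3$ record whether $T\le U$, $U<T\le V$ or $T>V$. We observe $n$ independent copies of $O=(X,Z,U,V,\Delta_1,\Delta_2,\Delta_3)$.

For $\theta=(\beta,\Lambda,g)$, put $\eta=X^T\beta+g(Z)$ and $S(t)=\exp\{-\Lambda(t)e^\eta\}$. The log likelihood is $l_n(\theta)=\sum_i\log f_\theta(O_i)$, where
$$
f_\theta(O)=\Delta_1\{1-S(U)\}+\Delta_2\{S(U)-S(V)\}+\Delta_3S(V).
$$
We measure error by
$$
d^2(\theta,\theta_0)=E\sum_{W\in\{U,V\}}\{\Lambda(W)e^{\eta}-\Lambda_0(W)e^{\eta_0}\}^2 .
$$
After centring $\eta$, this is equivalent to the sum of the squared $L_2$ errors of $\Lambda$ and $\eta$ (Lemma 3).

Fix $\alpha\ge2$ and $B\ge10$. Let $\mathcal L^\alpha$ be the set of nondecreasing functions $\Lambda$ on $[0,1]$ with $\Lambda(0)=0$ and $\|\Lambda\|_{C^\alpha}\le B$. This norm is the sum of the sup norms of the derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and the Hölder constant of the last one, with exponent $\alpha-\lceil\alpha\rceil+1$. Our hard cases are the strictly increasing cubics
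$$
\Lambda_{t_0,\epsilon}(t)=\int_0^t\{(u-t_0)^2+\epsilon\}\,du,\qquad t_0\in[1/3,2/3].
$$
We write $\Lambda_{t_0}=\Lambda_{t_0,0}$, which belongs to every $\mathcal L^\alpha$. The norm of $L_2[1/4,3/4]$ is denoted by $\|\cdot\|_*$.

## 3 Estimation and asymptotic properties

A *dictionary* consists of functions $M_k(t)=\int_0^tm_k$, $k=1,\dots,q$, with $m_k\ge0$. Its sieve is the cone
$$
\mathcal M=\Big\{\sum_{k=1}^q\gamma_kM_k:\gamma_k\ge0\Big\}.
$$
We call the dictionary log-concave if every $m_k$ is log-concave. I-splines with any knots and degrees have this property (Curry and Schoenberg, 1966). Let $\mathcal M^I_p$ be the cone of I-splines of fixed degree $D\ge3$ on $p$ equal knot intervals, with the usual repeated boundary knots. It has $q=p+D-1$ generators.

Our alternative dictionary starts from a ReLU network of width two. With $\sigma(x)=\max(x,0)$ and $u_0(t)=t$, define on $[0,1]$
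$$
s_j^+=\sigma(2u_j-1),\qquad s_j^-=\sigma(1-2u_j),\qquad u_{j+1}=s_j^++s_j^-.
$$
Put $\ell=\lceil\alpha\rceil-2$. Let $\mathcal S_m$ consist of all products of at most $\ell$ factors from
$$
\{t,\ 1-t\}\cup\{s_j^+,\ s_j^-:0\le j<m\},
$$
where repetitions and the empty product $1$ are allowed. Fix an integer $J\ge0$. For each $k=0,\dots,J$ and each dyadic interval $I\subset[0,1]$ of length $2^{k-J}$, rescale the members of $\mathcal S_{\lceil\alpha k/2\rceil}$ to $I$ and extend them by zero. Their integrals generate the cone $\mathcal M^R_J$. Long intervals thus receive many layers of the network, and the shortest intervals receive none.

Given a cone $\mathcal M$ and a network class $\mathcal G_n$, the estimator $\hat\theta_n$ maximizes $l_n$ over $\beta\in\mathcal B$, $g\in\mathcal G_n$ and $\Lambda\in\mathcal M$ with $\Lambda(1)\le2B$. We use the following conditions.

**Condition (C1).** $X$ is bounded and of fixed dimension, $\beta_0$ lies in the compact set $\mathcal B$, and $\|g_0\|_\infty\le B$.

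**Condition (C2).** Given $(X,Z)$, the pair $(U,V)$ is independent of $T$. For some $\rho\in(0,1/6]$, its conditional density is supported on $\{\rho\le u\le v-\rho,\ v\le1\}$ and lies between $1/B$ and $B$ there.

**Condition (C3).** $\Lambda_0\in\mathcal L^\alpha$, and $\Lambda_0(t+\rho)-\Lambda_0(t)\ge\rho^3/12$ for $0\le t\le1-\rho$.

**Condition (C4).** The members of $\mathcal G_n$ are bounded by $B$, and one of them satisfies $\|g_n-g_0\|_\infty\le Br_n$. The class has a sup-norm $1/n$-net of log cardinality at most $Bnr_n^2$. Here $r_n\to0$ and $nr_n^2\ge\log n$.

Condition (C3) lets the hazard vanish, and it holds for every $\Lambda_{t_0}$. For composite smoothness classes, bounded sparse ReLU networks satisfy (C4) with $r_n$ a multiple of the usual composite rate times $\log^{3/2}n$ (Schmidt-Hieber, 2020, Lemma 5 and the proof of Theorem 1).

The first three theorems concern approximation and need none of these conditions. Throughout, $c$ and $C$ are positive constants that do not depend on $n,p,q,J$ or $t_0$.

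**Theorem 1 (Barrier for log-concave dictionaries).** *There is an absolute constant $c>0$ with the following property. For any log-concave dictionary of size $q$, all $t_0\in[1/3,2/3]$ outside a set of measure at most $1/30$, and all $0\le\epsilon\le cq^{-2}$,*
$$
\inf_{\Lambda\in\mathcal M}\|\Lambda-\Lambda_{t_0,\epsilon}\|_*\ge cq^{-7/2}.
$$

**Theorem 2 (Approximation order of I-splines).** *Put $a=\min(\alpha,7/2)$.*

*(i) For every $\Lambda\in\mathcal L^\alpha$ there is $\Lambda_p\in\mathcal M_p^I$ with*
$$
\|\Lambda_p-\Lambda\|_{L_2[0,1]}\le Cp^{-a},\qquad \|\Lambda_p-\Lambda\|_\infty\le Cp^{-2}.
$$

*(ii) If $D\ge4$, then $\inf_{\Lambda\in\mathcal M_p^I}\|\Lambda-\Lambda_{t_0}\|_*\ge cp^{-7/2}$ for every $p$ and every $t_0\in[1/3,2/3]$.*

**Theorem 3 (An optimal nonnegative dictionary).** *The cone $\mathcal M^R_J$ has $q\le C2^J$ generators. For every $\Lambda\in\mathcal L^\alpha$ it contains a function $\Lambda_J$ with*
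$$
\|\Lambda_J-\Lambda\|_\infty\le Cq^{-\alpha},\qquad \|\Lambda_J'-\Lambda'\|_\infty\le Cq^{-(\alpha-1)}.
$$

The order $q^{-\alpha}$ is the classical Kolmogorov width of a Hölder ball, so even $q$ functions with unrestricted coefficients cannot improve it. Theorem 1 shows that the hazard need not reach zero for the barrier to apply. A trough whose floor is below $cq^{-2}$ suffices.

**Theorem 4 (Convergence rate).** *Under (C1)–(C4), the following hold uniformly in $\theta_0$.*

*(i) With $\mathcal M^I_p$ and $p\asymp n^{1/(2a+1)}$, we have $d(\hat\theta_n,\theta_0)=O_P(n^{-a/(2a+1)}+r_n)$.*

*(ii) With $\mathcal M^R_J$ and $2^J\asymp n^{1/(2\alpha+1)}$, we have $d(\hat\theta_n,\theta_0)=O_P(n^{-\alpha/(2\alpha+1)}+r_n)$.*

*No estimator converges faster than $n^{-\alpha/(2\alpha+1)}$ uniformly over (C3), even when $\eta_0$ is known.*

**Theorem 5 (Saturation of the I-spline estimator).** *Assume (C1), (C2), (C4) and $nr_n^4=O(1)$. Let $D\ge4$ and $\Lambda_0=\Lambda_{t_0}$, with any $t_0\in[1/3,2/3]$. Let $\hat\theta_n$ use $\mathcal M^I_{\hat p}$, where $\hat p$ may depend arbitrarily on the data and on $\theta_0$. Then*
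$$
P\{d(\hat\theta_n,\theta_0)\ge cn^{-7/16}\}\to1 .
$$
*For $D=3$, the conclusion holds for every nonrandom sequence $p_n$ and a suitable sequence $t_0=t_{0,n}$.*

Thus, if $\alpha\ge7/2$ and $r_n=O(n^{-7/16})$, the best worst-case rate of the I-spline estimator is exactly $n^{-7/16}$. If $r_n=O(n^{-\alpha/(2\alpha+1)})$, the I-spline estimator can be tuned to the minimax rate precisely when $\alpha\le7/2$, whereas the new estimator attains it for every $\alpha\ge2$.

## 4 Application

Theorem 1 of Zhou, Zhang and Yu (2023) uses $O(n^{1/(2\alpha+1)})$ knots. When $g_0$ is sufficiently smooth, it states the rate $n^{-\alpha/(2\alpha+1)}\log^2n$. Rescale their time axis to $[0,1]$, keep their own conditions on the examination times, and take $g_0=0$ and $\Lambda_0=\Lambda_{t_0}$. This baseline is strictly increasing and infinitely smooth, and their $L_2$ norm dominates a multiple of $\|\cdot\|_*$.

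Their estimate lies in the I-spline cone, also after centring the network. For equally spaced knots and $D\ge4$, Theorem 2(ii) gives, for every sample,
$$
\|\hat\Lambda_n-\Lambda_0\|_*\ge cn^{-7/(4\alpha+2)} .
$$
For any other degree and any nonrandom knots, Theorem 1 and the reverse Fatou lemma give a fixed $t_0$ for which this holds for infinitely many $n$.

The stated rate therefore fails for every $\alpha>7/2$ unless the hazard is further restricted. For $\alpha=10$, the error is at least of order $n^{-1/6}$, while the stated polynomial rate is $n^{-10/21}$. Results that assume a hazard bounded away from zero are not affected.

## 5 Conclusion

For hazards with deep troughs, bump-shaped hazard bases with nonnegative coefficients cannot exploit smoothness of $\Lambda_0$ beyond $7/2$. A fixed dictionary of comparable size, built from ReLU sawteeth, removes this limit. It keeps the sign constraint, so exponential reparametrization still applies.

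The constants in Theorem 3 are large, and we make no claim about finite-sample performance. Our lower bounds do not cover knots whose locations are fitted to the outcomes. We also do not study the limiting distribution of $\hat\beta_n$.

## Supplementary Material

### S1 Proof of Theorem 1

Put $w=1/(30q)$. Let $K$ be the triangular density on $[-w/2,w/2]$, which has variance $w^2/24$. Extend $m_k$ by zero and set $\mu_k=K*m_k$. This is log-concave, being a convolution of log-concave functions. Call $t$ *bad for $k$* if
$$
5\mu_k(t)-\mu_k(t+w)+\tfrac15\mu_k(t+2w)<0 .
$$
At a bad point, $\mu_k(t+w)>5\mu_k(t)$ and $\mu_k(t+2w)<5\mu_k(t+w)$.

Suppose that $t$ and $t'\ge t+w$ are both bad for $k$. Then $\mu_k>0$ on $[t+w,t'+w]$, and log-concavity gives the contradiction
$$
5<\frac{\mu_k(t'+w)}{\mu_k(t')}\le\frac{\mu_k(t+2w)}{\mu_k(t+w)}<5 .
$$
Hence each generator has a bad set of measure at most $w$. The union of these sets has measure at most $1/30$.

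For $t_0\in[1/3,2/3]$ outside the union, define
$$
\psi(t)=5K(t-t_0)-K(t-t_0-w)+\tfrac15K(t-t_0-2w).
$$
It is supported in $[1/4,3/4]$, and $\int\psi\Lambda'\ge0$ for every $\Lambda\in\mathcal M$. If $\epsilon\le w^2/400$, then
$$
\int\psi\Lambda'_{t_0,\epsilon}=-\frac{w^2}5+\frac{21}5\Big(\frac{w^2}{24}+\epsilon\Big)\le-\frac{w^2}{80}.
$$
Integration by parts gives $w^2/80\le\|\psi'\|_2\|\Lambda-\Lambda_{t_0,\epsilon}\|_*$. Since $\|\psi'\|_2\le Cw^{-3/2}$, the theorem follows. ∎

### S2 Proof of Theorem 2

Let $h=1/p$. The knots are $x_0=\dots=x_D=0$, $x_{D+i}=ih$ for $0\le i\le p$, and $x_{D+p}=\dots=x_{2D+p}=1$. In terms of the B-splines $B_0,\dots,B_q$ of degree $D$,
$$
M_k=\sum_{i\ge k}B_i,\qquad \mathcal M_p^I=\Big\{\sum_kc_kB_k:0=c_0\le c_1\le\dots\le c_q\Big\}.
$$

We use standard facts about B-splines (de Boor, 2001; Ramshaw, 1989). Let $\chi_k(P)$ be the coefficient of $B_k$ in a cubic $P$. It is the blossom of $P$ at $(x_{k+1},\dots,x_{k+D})$. In particular, $\chi_k((t-y)^j)$ is the average of the products of $j$ of the $D$ differences $x_{k+i}-y$. If $\xi_k$ is the mean of these $D$ knots, then
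$$
|\chi_k(P)-P(\xi_k)|\le\sum_{j=2}^3(Dh)^j|P^{(j)}(\xi_k)| .\tag{1}
$$
Let $y_k$ be the mean of $x_{k+1},\dots,x_{k+D-1}$. The differentiation formula and the blossom of $P'$ give
$$
\chi_k(P)-\chi_{k-1}(P)=\frac{x_{k+D}-x_k}{D}\Big\{P'(y_k)-\frac{v_k}2P'''(y_k)\Big\},\qquad
v_k=\frac{\sum_{i=1}^{D-1}(x_{k+i}-y_k)^2}{(D-1)(D-2)}.\tag{2}
$$
Here $0\le v_k\le Dh^2/12$, with equality on the right away from the boundary. Consecutive $\xi_k$, and consecutive $y_k$, are at least $h/D$ apart. Finally, the $k$th coefficient of any spline is bounded by $Ch^{-1/2}$ times its $L_2$ norm on the support of $B_k$.

*Part (ii).* For $p\ge p_0(D)$, choose $k$ with $|y_k-t_0|\le h/2$. The supports of $B_{k-1}$ and $B_k$ then lie in $[1/4,3/4]$. By (2),
$$
\chi_k(\Lambda_{t_0})-\chi_{k-1}(\Lambda_{t_0})=h\{(y_k-t_0)^2-Dh^2/12\}\le-h^3/12 .
$$
This difference of coefficients is nonnegative for every member of the cone. The coefficient bound therefore gives a distance of at least $ch^{7/2}$. For $p<p_0$, use $\mathcal M^I_p\subset\mathcal M^I_{p_0p}$, which follows from knot insertion.

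*Part (i).* Write $\lambda=\Lambda'$. Let $P_x$ be the Taylor polynomial of $\Lambda$ at $x$ of degree $\lceil a\rceil-1\le3$, and put $c_k=\chi_k(P_{\xi_k})$. Then $c_0=0$. Taylor's theorem gives $c_k=\chi_k(P_x)+O(h^a)$ whenever $|x-\xi_k|\le Ch$. Hence
$$
\Big\|\sum_kc_kB_k-\Lambda\Big\|_\infty\le Ch^a.
$$
We replace $c_k$ by $\tilde c_k=\max_{i\le k}c_i$, which puts the spline in the cone, and bound the change.

*Distant indices.* Let $L\ge D$ be a constant, and let $I\subset[0,1]$ be an interval of length $Lh$ with endpoint $\xi_k$. Equivalence of norms on quadratics gives, for $j=2,3$,
$$
(Lh)^j|P_{\xi_k}^{(j)}(\xi_k)|\le C_0\int_I|P'_{\xi_k}|\le C_0\int_I\lambda+C_Lh^a ,
$$
where $C_0$ is absolute. By (1), we can fix $L$ so that
$$
|c_k-\Lambda(\xi_k)|\le\tfrac12\int_I\lambda+Ch^a .
$$
If $\xi_k-\xi_i\ge Lh$, apply this at $i$ and at $k$, with both intervals inside $[\xi_i,\xi_k]$. We obtain $c_k-c_i\ge-Ch^a$.

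*Adjacent indices.* If $a>3$ and $\lambda(y_k)<v_k\lambda''(y_k)/2$, put $\kappa_k=\lambda''(y_k)>0$. Otherwise put $\kappa_k=0$. Applying (2) to $P_{y_k}$ gives
$$
c_k-c_{k-1}\ge-C(h^3\kappa_k+h^a).
$$
Combining the two cases,
$$
0\le\tilde c_k-c_k\le C\Big(h^a+h^3\sum_{0\le k-i\le LD}\kappa_i\Big).
$$
The $\kappa_i$ are bounded, so the sup-norm assertion follows. The squared $L_2$ error is at most $C(h^{2a}+h^7\sum_k\kappa_k^2)$. It remains to show, for $\nu=a-3\in(0,1/2]$, that
$$
\sum_k\kappa_k^2\le Ch^{2\nu-1}.\tag{3}
$$

*Counting troughs.* Let $B'$ bound both $\lambda''$ and its $\nu$-Hölder constant. For $\kappa_k>0$, put
$$
R_k=(\kappa_k/2B')^{1/\nu}\le1,\qquad I_k=[y_k-R_k,y_k+R_k]\cap[0,1].
$$
Then $|I_k|\ge R_k$, and $\kappa_k/2\le\lambda''\le3\kappa_k/2$ on $I_k$.

Suppose $y\in I_k\cap I_i$, and put $u=\lambda''(y)>0$. Between $y_i$ and $y_k$ we have $\lambda''\ge u/3$. At both points, $\lambda\le Dh^2u/12$. At their midpoint, therefore,
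$$
0\le\lambda\le\frac{Dh^2u}{12}-\frac{u(y_k-y_i)^2}{24}.
$$
Thus $|y_k-y_i|\le\sqrt{2D}\,h$. The intervals $I_k$ consequently have bounded overlap, and $\sum_kR_k\le C$. Since
$$
\kappa_k^2=CR_k^{2\nu}\le C(h^{2\nu}+h^{2\nu-1}R_k),
$$
summing over the $O(1/h)$ indices proves (3). ∎

### S3 Proof of Theorem 3

Put $b=\alpha-1$, so that $0<b-\ell\le1$. The first lemma uses zero counting of the kind familiar from Chebyshev systems (Karlin and Studden, 1966).

**Lemma 1.** *Let $\varphi\ge0$ on a compact interval $I$, and let $\varphi^{(\ell)}$ be $(b-\ell)$-Hölder with constant $B$. There is a polynomial $P$ of degree at most $\ell$ such that $0\le P\le\varphi$ and $\varphi-P\le B|I|^b$ on $I$.*

*Proof.* The polynomials of degree at most $\ell$ with $0\le P\le\varphi$ form a nonempty compact set. Choose one that maximizes $\int_IP$, and put $\omega=\varphi-P$. Count the zeros of $\omega$ with multiplicity, capping each multiplicity at $\ell+1$.

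Suppose the total is at most $\ell$, with zeros $z_i$ of multiplicities $e_i$. Interior multiplicities are even because $\omega\ge0$. Hence $Q=\prod_i|t-z_i|^{e_i}$ is a polynomial on $I$ of degree at most $\ell$. Since $\omega^{(e_i)}(z_i)\ne0$, the ratio $\omega/Q$ extends to a positive continuous function. Then $P+\varepsilon Q$ is admissible for small $\varepsilon>0$, contradicting maximality.

So $\omega$ has at least $\ell+1$ zeros. By Rolle's theorem, each of $\omega,\omega',\dots,\omega^{(\ell)}$ vanishes somewhere in $I$. As $P^{(\ell)}$ is constant, $|\omega^{(\ell)}|\le B|I|^{b-\ell}$. Integrating $\ell$ times finishes the proof. ∎

**Lemma 2.** *For every polynomial $P\ge0$ on $[0,1]$ of degree at most $\ell$, there is a nonnegative combination $\tilde P$ of members of $\mathcal S_m$ with*
$$
0\le P-\tilde P\le C4^{-m}\|P\|_\infty .
$$

*Proof.* For real $x,y$, with positive and negative parts $x_\pm,y_\pm$,
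$$
(x-y)^2=(|x|-|y|)^2+4(x_+y_-+x_-y_+).
$$
Apply this successively with $x=2u_j(t)-1$ and $y=2u_j(z)-1$. For $t,z\in[0,1]$ we get the folding identity
$$
(t-z)^2=\sum_{j<m}4^{-j}\{s_j^+(t)s_j^-(z)+s_j^-(t)s_j^+(z)\}+4^{-m}\{u_m(t)-u_m(z)\}^2 .\tag{4}
$$
The last term lies in $[0,4^{-m}]$.

On $[0,1]$, a nonzero $P$ is a positive multiple of a product of factors of three types:

- $|t-z|=|z|(1-t)+|1-z|t$, with $z\notin(0,1)$;
- $(t-z)^2$, with $z\in(0,1)$;
- $(t-z)^2+y^2$, with $z,y$ real.

Expanding gives $P=\sum_i w_iQ_i$ with $w_i\ge0$. Each $Q_i$ is a product of degree at most $\ell$ of factors $t$, $1-t$ and $(t-z)^2$ with $z\in[0,1]$. By compactness, $\int_0^1Q_i\ge c$, so $\sum_iw_i\le C\|P\|_\infty$.

Replace each square in $Q_i$ by the sum in (4). All factors lie in $[0,1]$, so this lowers $Q_i$ by an amount between $0$ and $\ell4^{-m}$. The result is a nonnegative combination of members of $\mathcal S_m$. ∎

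We now prove the theorem. Since $|\mathcal S_m|\le(2m+3)^\ell$,
$$
q\le\sum_{k=0}^J2^{J-k}(\alpha k+5)^\ell\le C2^J .
$$

Let $\lambda=\Lambda'$ and $h=2^{-J}$. Work down the dyadic tree from $[0,1]$ to the intervals of length $h$. On each interval $I$, apply Lemma 1 to $\lambda$ minus the polynomials already chosen on the ancestors of $I$, and call the result $P_I$. The lemma applies because this remainder is nonnegative and has the same highest-order Hölder constant as $\lambda$. The bound on the remainder from the parent, or $\lambda\le B$ at the root, gives
$$
0\le P_I\le B(2|I|)^b\ \text{ on }I,\qquad 0\le\lambda-\sum_IP_I1_I\le Bh^b .
$$
Here and below we ignore the finitely many dyadic endpoints.

If $|I|=2^kh$, apply Lemma 2 on $I$ with $m=\lceil\alpha k/2\rceil$. Then
$$
0\le P_I-\tilde P_I\le C2^{-\alpha k}(2^kh)^b=C2^{-k}h^b .
$$
These errors are summable over $k$. Hence $\omega=\lambda-\sum_I\tilde P_I1_I$ satisfies $0\le\omega\le Ch^b$.

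Let $\bar\omega$ replace $\omega$ by its average on each dyadic interval of length $h$. Define
$$
\Lambda_J(t)=\int_0^t\Big(\sum_I\tilde P_I1_I+\bar\omega\Big).
$$
This belongs to $\mathcal M^R_J$, because $\bar\omega\ge0$ and $1\in\mathcal S_0$. Its derivative is within $Ch^b$ of $\lambda$, and it equals $\Lambda$ at every multiple of $h$. Therefore $\|\Lambda_J-\Lambda\|_\infty\le Ch^{b+1}=Ch^\alpha$. Since $h\le C/q$, both bounds follow. ∎

### S4 Proof of Theorem 4

Write $\mathbb P_n$ and $P$ for the empirical and true expectations. Put $\|\varphi\|_{U,V}^2=E\{\varphi(U)^2+\varphi(V)^2\}$. For a sieve element $\theta$, define
$$
\bar\Lambda=e^{E(\eta-\eta_0)}\Lambda,\qquad \zeta=\eta-\eta_0-E(\eta-\eta_0).
$$
Both are uniformly bounded, $\bar\Lambda$ lies in the same cone as $\Lambda$, and $\Lambda e^\eta=\bar\Lambda e^{\eta_0+\zeta}$.

**Lemma 3.** *Under (C1)–(C4), $d(\theta,\theta_0)\asymp\|\bar\Lambda-\Lambda_0\|_{U,V}+\|\zeta\|_2$ uniformly over the sieve.*

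*Proof.* The upper bound on $d$ follows from boundedness. By (C2), the joint law of $(U,V)$ and $(X,Z)$ is comparable to the product of their laws. Consequently
$$
d^2\ge c\big\{\|\bar\Lambda-\Lambda_0Ee^{-\zeta}\|_{U,V}^2+\|\Lambda_0\|_{U,V}^2\operatorname{Var}(e^{-\zeta})\big\}.
$$
Since $\zeta$ is bounded and centred, $\operatorname{Var}(e^{-\zeta})\ge c\|\zeta\|_2^2$ and $|Ee^{-\zeta}-1|\le C\|\zeta\|_2$. Also $\|\Lambda_0\|_{U,V}\ge c$ by (C3). The lower bound follows. ∎

By (C1) and (C4), the functions $\zeta$ have a sup-norm $C/n$-net of log cardinality at most $Cnr_n^2$. Let $\varepsilon_i$ be independent random signs. The Bernstein maximal inequality for finite classes (van der Vaart, 1998, Lemma 19.33) gives
$$
E\sup_{\|\zeta\|_2\le\delta}|\mathbb P_n\varepsilon\zeta|+E\sup_{\|\zeta\|_2\le\delta}\big|(\mathbb P_n-P)|\zeta|\big|\le C(\delta r_n+r_n^2).\tag{5}
$$

Let $\Lambda_n$ be the approximant from Theorem 2(i) or Theorem 3. Put $\theta_n=(\beta_0,\Lambda_n,g_n)$ and
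$$
\epsilon_n=\|\Lambda_n-\Lambda_0\|_{L_2[0,1]}+\sqrt{q/n}+r_n .
$$
For large $n$, $\theta_n$ lies in the sieve. All three cell probabilities are then bounded below under both $\theta_0$ and $\theta_n$, by (C2), (C3) and uniform approximation. Hence $\mathbb P_n\log(f_{\theta_n}/f_{\theta_0})$ has mean $O(\epsilon_n^2)$ and variance $O(\epsilon_n^2/n)$.

Use the standard criterion $F_\theta=\log\{(f_\theta+f_{\theta_0})/(2f_{\theta_0})\}$. Concavity of the logarithm and the definition of $\hat\theta_n$ give
$$
\mathbb P_nF_{\hat\theta_n}\ge\tfrac12\mathbb P_n\log(f_{\theta_n}/f_{\theta_0})=O_P(\epsilon_n^2).\tag{6}
$$
Pinsker's inequality, applied given $(X,Z,U,V)$, gives $PF_\theta\le-cd^2(\theta,\theta_0)$.

For each observation, $F_\theta$ is a uniformly Lipschitz function of
$$
\big((\bar\Lambda-\Lambda_0)(U),\ (\bar\Lambda-\Lambda_0)(V),\ \zeta\big).
$$
By symmetrization and the vector contraction inequality (Maurer, 2016), its expected empirical-process supremum is at most a constant times the sum of the three Rademacher complexities. The functions $\bar\Lambda-\Lambda_0$ lie in a linear space of dimension at most $q+1$. A ball of $L_2$ radius $\delta$ in such a space has Rademacher complexity at most $\delta\sqrt{(q+1)/n}$. Including $\theta_0$ in the supremum, Lemma 3 and (5) yield
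$$
E\sup_{d(\theta,\theta_0)\le\delta}(\mathbb P_n-P)F_\theta\le C\delta\epsilon_n\qquad(\delta\ge\epsilon_n).
$$

Fix $K$. For all $j$ beyond a threshold depending on $K$, Markov's inequality bounds by $C2^{-j}$ the probability that some $\theta$ with $2^j\epsilon_n<d(\theta,\theta_0)\le2^{j+1}\epsilon_n$ has $\mathbb P_nF_\theta\ge-K\epsilon_n^2$. Summing over $j$ and using (6) proves $d(\hat\theta_n,\theta_0)=O_P(\epsilon_n)$. The stated choices of $p$ and $J$ give (i) and (ii).

The minimax bound is the usual one for regression. Fix $\eta_0$ and perturb $\Lambda(t)=t$ on $[1/4,3/4]$ by disjoint smooth bumps of width $h\asymp n^{-1/(2\alpha+1)}$ and height $ch^\alpha$. These perturbations satisfy (C3). The Kullback–Leibler divergence between two of the resulting sample laws is at most $Cn$ times their squared $L_2$ distance. The distance $d$ between them is at least a multiple of their $L_2$ distance. The Varshamov–Gilbert lemma and Fano's inequality give the rate $h^\alpha$, as in Tsybakov (2009, Section 2.6). ∎

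### S5 Proof of Theorem 5

Write $\bar\Lambda$ and $\zeta$ for the centred versions of the estimates. If $\hat p\le n^{1/8}$, Lemma 3 and Theorem 2(ii) give
$$
d(\hat\theta_n,\theta_0)\ge c\|\bar\Lambda-\Lambda_0\|_*\ge cn^{-7/16}.
$$
For $D=3$ and nonrandom $p_n\le n^{1/8}$, use Theorem 1 to choose $t_{0,n}$ instead. It remains to treat the event
$$
\mathcal E_n=\{\hat p>n^{1/8},\ d(\hat\theta_n,\theta_0)\le n^{-7/16}\}.
$$
The following argument is uniform in $t_0$.

*Blocks.* Let $\mathcal J=[4\rho/3,5\rho/3]$. On this interval, $\Lambda_0'$ and the density of $U$ are bounded below, and $V$ never falls in it. Put $w=3Dn^{-1/8}$ and $H=Lw$, where $L\ge4$ is a constant chosen below. Place a number of order $1/H$ of disjoint blocks $G_j$ of length $H$ in $\mathcal J$. Let $I_j^-$ and $I_j^+$ be the first and last subintervals of $G_j$ of length $w$.

On $\mathcal E_n$, for large $n$, $\bar\Lambda$ is not constant on the middle third of any $I_j^+$. Otherwise its $L_2$ error would be at least $cw^{3/2}$, which is much larger than $n^{-7/16}$. Each $M_k'$ has support of length less than $w/3$. So some $M_k'$ with $\hat\gamma_k>0$ is supported in $I_j^+$. Also some $M_i'$ is supported in $I_j^-$. Define
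$$
\phi_j(t)=M_i(t)-M_k(t)=\iint1\{x\le t<y\}\,dM_i(x)\,dM_k(y).
$$
Then $0\le\phi_j\le1_{G_j}$. Adding a small positive multiple of $\phi_j$ to $\hat\Lambda_n$ preserves both the sign constraints and the value at $1$.

*The likelihood inequality.* Let $A_\theta$ be the partial derivative of $\log f_\theta$ with respect to $\bar\Lambda(U)$, holding $\bar\Lambda(V)$ and $\zeta$ fixed. Put $A_0=A_{\theta_0}$. Since $\phi_j(V)=0$, maximality gives $\mathbb P_nA_{\hat\theta_n}\phi_j(U)\le0$. Define
$$
N_j=\inf_{x\in I_j^-,\ y\in I_j^+}\mathbb P_nA_01\{x\le U<y\}.
$$
These variables depend on neither the estimator nor $\hat p$. The integral representation of $\phi_j$ gives
$$
N_j\le\mathbb P_nA_0\phi_j(U)\le\mathbb P_n|A_{\hat\theta_n}-A_0|1\{U\in G_j\}.
$$

On $\mathcal E_n$, monotonicity and Lemma 3 make $\bar\Lambda$ uniformly close to $\Lambda_0$ on $[4\rho/3,2\rho]$. So for $U\in\mathcal J$, both $\bar\Lambda(U)$ and $\bar\Lambda(V)-\bar\Lambda(U)$ are bounded below. In this range $A_\theta$ is Lipschitz in its three arguments. Summing over the blocks gives
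$$
\Sigma:=\sum_j(N_j)_+\le C\,\mathbb P_n\big\{|\bar\Lambda-\Lambda_0|(U)+|\bar\Lambda-\Lambda_0|(V)+|\zeta|\big\}.\tag{7}
$$

*The left side of (7).* Given $(X,Z,U,V)$, the bounded variable $A_0$ has mean zero and variance bounded below. Let
$$
W_j=\mathbb P_nA_01\{U\in G_j\setminus(I_j^-\cup I_j^+)\}.
$$
Once $nH\ge1$, we have $EW_j^2\ge cH/n$ and $EW_j^4\le C(H/n)^2$. Hölder's inequality gives
$$
E(W_j)_+=\tfrac12E|W_j|\ge c_1\sqrt{H/n}.
$$
Condition on all $(X_i,Z_i,U_i,V_i)$ and order the observations in each end interval by $U_i$. Doob's inequality then gives $E|N_j-W_j|\le C_1\sqrt{w/n}$. Neither $c_1$ nor $C_1$ depends on $L$. Fix $L$ so large that $E(N_j)_+\ge(c_1/2)\sqrt{H/n}$. Then
$$
E\Sigma\ge c(nH)^{-1/2}\ge c_2n^{-7/16}.
$$
Changing one observation changes $\Sigma$ by at most $C/n$, so $\operatorname{Var}\Sigma\le C/n$ by the Efron–Stein inequality. Hence $\Sigma\ge c_2n^{-7/16}/2$ with probability tending to one.

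*The right side of (7).* Bounded monotone functions have $L_2$ bracketing entropy at most $C/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Apply their maximal inequality, Lemma 3.4.2, on the ball of radius $n^{-1/3}$. It shows that replacing $\mathbb P_n$ by $P$ in the first two terms costs $O_P(n^{-2/3})$ on $\mathcal E_n$, uniformly over all numbers of knots. By (5), the cost for the third term is
$$
O_P(n^{-7/16}r_n+r_n^2)=o_P(n^{-7/16}).
$$
By Lemma 3, the right side of (7) is therefore at most $Cd(\hat\theta_n,\theta_0)+o_P(n^{-7/16})$ on $\mathcal E_n$. Comparing the two sides proves the theorem. ∎
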